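# Undecided State Dynamics with Individually Stubborn Agents: Consensus or Polarization on Strong Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-opinion *Undecided State Dynamics* (USD), an agent that meets the opposite opinion becomes undecided. Berenbrink, Biermeier and Hahn analyzed identical agents on the complete graph that defend one preferred opinion with a common probability. We allow every agent its own stubbornness for each opinion, its own adoption probabilities, and a bounded number of confidence levels, with all step probabilities bounded away from zero. The agents are placed arbitrarily on a *strong expander*: a regular graph whose nontrivial normalized eigenvalues are at most a small constant in absolute value. This constant depends on the parameters but not on $n$, so bounded degrees are allowed.

We show that one explicit function of one variable governs the consensus time. If it meets the diagonal only with slope above one, by a constant margin, then consensus takes $O(n\log n)$ interactions with high probability, from every configuration with a decided agent. If it crosses the diagonal downwards by a constant margin, then some configurations need $e^{\Omega(n)}$ interactions. For a fixed mixture of agent types, the remaining case needs $\Omega(n^{4/3})$ interactions on the complete graph.

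For the three-state USD in which undecided agents always adopt, this determines the tolerable stubbornness: it is exactly $6/7$. Any individual values bounded by a constant below $6/7$ give fast consensus on strong expanders. Above $6/7$, two opposed camps can stay polarized for exponential time.

## 1 Introduction

We study how $n$ agents agree on one of two opinions through random pairwise meetings. One of the simplest rules for this task is the undecided state dynamics. An agent that sees the opposite opinion gives up its own, and an agent without an opinion takes the next one it sees. On the complete graph this produces consensus within $O(n\log n)$ interactions [3].

Berenbrink, Biermeier and Hahn [6] asked how the dynamics copes with agents that resist. In their model, every supporter of Opinion 1 ignores a challenge with the same probability $p$. For initial supports $x_1\le x_2$ of linear size, they showed that the winner changes near $p=1-x_1/x_2$. They bounded the consensus time by $O(n\log n)$ away from this threshold and by $O(n\log^2 n)$ at it. Thus a common stubbornness changes who wins, but the population still agrees quickly.

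Faults and prejudices, however, need not be shared by everyone, and they can point in opposite directions. The first question is then whether the population agrees at all in reasonable time. The method of [6] does not reach this question. It follows the weighted bias $x_1-(1-p)x_2$, whose drift is known exactly because the agents are identical and everyone meets everyone.

**Our Contribution.** We give every agent a ladder of confidence levels of bounded length, with its own step probabilities, all bounded away from zero. To such a population we attach a *response function* $\Phi$. It gives the log-odds of the two opinions that the population would settle on if it were exposed to fixed log-odds $z$. On all sufficiently strong expanders, including the complete graph, we prove the following.

- **A criterion for fast consensus.** If the fixed points of $\Phi$ repel with a constant margin, consensus takes $O(n\log n)$ interactions. This holds for every placement of the agents and every start with a decided agent. If $\Phi$ crosses the diagonal downwards with a constant margin, the worst-case time is exponential. For fixed mixtures of types the criterion is also necessary on the complete graph, and no worst-case time lies strictly between the orders $n\log n$ and $n^{4/3}$.
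- **The exact tolerance of the USD.** The three-state dynamics withstands arbitrary individual stubbornness up to any constant below $6/7$. It does not withstand $6/7$.
- **A sharp transition for the winner.** Suppose that the fixed points repel and at least half of the agents are decided. If each agent is seeded with Opinion 1 with probability $s$, then the winner switches within a window of width $n^{-\Omega(1)}$ in $s$.

Identical agents always satisfy the criterion. In particular, for constant $p<1$ the extra logarithm in [6] is unnecessary, which answers a question posed there. The same time bound holds for the variant with reluctant adoption proposed there. To our knowledge, an $O(n\log n)$ bound from arbitrary configurations on bounded-degree graphs is new even for the standard USD.

### 1.1 Related Work

**Undecided State Dynamics.** The dynamics is due to Angluin, Aspnes and Eisenstat [3] and to Perron, Vasudevan and Vojnović [18]. For many opinions on the complete graph, see [1, 9]. On general graphs, Mertzios et al. [16] showed that consensus can take exponential time. Becchetti et al. [4] obtained bounds on expanders for a modified protocol that finds partners by random walks.

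**Other Opinion Dynamics.** Cooper, Elsässer and Radzik [8] analyzed Two-Choices on expanders under an initial bias. Shimizu and Shiraga [21] treated a general class of majority-like rules. From arbitrary configurations their logarithmic bound needs second eigenvalue $\lambda=O(n^{-1/4})$, and for constant $\lambda$ it needs a linear initial bias. Other general classes of rules are studied in [5, 17, 20]. In these works the agents are identical and store only an opinion.

**Biased Opinions.** Agents with fixed individual preferences appear in the partisan voter model of Masuda, Gibert and Redner [15], whose rate equations have a stable mixed state. A nonlinear version, in which the stability of that state depends on the parameters, is considered in [14]. A stability calculation suggests where a transition lies. It does not bound the consensus time from all configurations, which is the main difficulty here.

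**Techniques.** Reading stability from a steady-state response curve is an idea from monotone control systems [2]. Our Lemma 6 is a quantitative, dimension-free argument in the tradition of Birkhoff's contraction of positive operators [7] and of monotone dynamical systems [11, 19]. The weights in Section 3.2 are a fractional form of second-class particles (see [13]). Lemma 8 follows Kurtz's fluid approximation [12]. Monotonicity of the stubborn USD was shown in [6], and our proof builds on that property.

## 2 Problem Definition & Main Result

A *network* is a doubly stochastic $n\times n$ matrix $P$ with zero diagonal. In each interaction, the *initiator* $v$ is chosen uniformly, and the *responder* is $w$ with probability $P_{vw}$. Only the initiator changes its state. We put $\lambda(P)=\|P-\Pi\|_2$, where every entry of $\Pi$ is $1/n$.

The complete graph has $\lambda=1/(n-1)$. A random $d$-regular graph has $\lambda\le 2/\sqrt d$ with probability $1-o(1)$ [10].

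**Individually Stubborn Agents.** Fix an integer $r\ge1$ and $\varepsilon\in(0,1]$. A *configuration* $\sigma$ assigns to each agent a level $\sigma_v\in\{-r,\dots,r\}$. Positive levels hold Opinion 1, negative levels hold Opinion 2, and level $0$ is undecided. *Consensus* means that all agents hold the same opinion.

A *population* is given by numbers $\alpha_{vi},\beta_{vi}\in[\varepsilon,1]$ for all agents $v$ and all $-r\le i<r$. For other $i$ these numbers are zero. The initiator $v$ acts as follows.

- If the responder holds Opinion 1, then $v$ moves from level $i$ to $i+1$ with probability $\alpha_{vi}$.
- If the responder holds Opinion 2, then $v$ moves from level $i+1$ to $i$ with probability $\beta_{vi}$.
- If the responder is undecided, nothing happens.

The *three-state USD with stubbornness values* $p_{v1},p_{v2}$ is the case $r=1$ with
$$\beta_{v,0}=1-p_{v1},\qquad \alpha_{v,-1}=1-p_{v2},\qquad \alpha_{v,0}=\beta_{v,-1}=1 .$$
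Up to idle self-interactions, the process of [6] has $p_{v1}=p$ and $p_{v2}=0$ on the complete graph.

**The Response Function.** Suppose that agent $v$ sees the two opinions in the fixed ratio $e^z$. Its stationary distribution $\pi_v^z$ is determined by
$$\alpha_{vi}\,e^z\,\pi_v^z(i)=\beta_{vi}\,\pi_v^z(i+1).\tag{1}$$
We define
$$X(z)=\frac1n\sum_v\sum_{i>0}\pi_v^z(i),\qquad Y(z)=\frac1n\sum_v\sum_{i<0}\pi_v^z(i),\qquad \Phi(z)=\ln\frac{X(z)}{Y(z)} .$$
For $z\ge0$, equation (1) gives $X(z)=\Omega(1)$ and $Y(z)=O(e^{-2z})$. Hence, for some $C=C(r,\varepsilon)$,
$$\Phi(z)\ge 2z-C\quad(z\ge0),\qquad \Phi(z)\le 2z+C\quad(z\le 0).\tag{2}$$
We call the population

- *$\gamma$-repelling* if $|\Phi(z)-z|\le\gamma$ implies $\Phi'(z)\ge1+\gamma$;
- *$\gamma$-trapping* if there are $z_-<z_+$ with $\Phi(z_-)\ge z_-+\gamma$ and $\Phi(z_+)\le z_+-\gamma$.

### 2.1 Results

All statements are for sufficiently large $n$.

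**Theorem 1.** *For all constants $r,\varepsilon,\gamma$ there is $\lambda_0>0$ such that the following holds on every network with $\lambda(P)\le\lambda_0$.*

1. *Suppose that the population is $\gamma$-repelling. From every configuration with a decided agent, consensus is reached within $O(n\log n)$ interactions with probability at least $1-1/n$.*
2. *Suppose that the population is $\gamma$-trapping. From some configuration, with probability $1-e^{-\Omega(n)}$, both opinions keep $\Omega(n)$ supporters for $e^{\Omega(n)}$ interactions.*

The order $n\log n$ is optimal by the coupon collector bound. If all agents are identical, then $\Phi'(z)$ is the mean level under $\pi^z$ given Opinion 1, minus the mean level given Opinion 2. This is at least $2$, so identical agents are always $1$-repelling.

**Corollary 2.** *Fix a finite population, and let the $n$ agents consist of equally many copies of each of its members. If $\Phi'>1$ at every fixed point of $\Phi$, then the conclusion of Statement 1 holds for some $\lambda_0>0$. Otherwise, on the complete graph, there is a configuration containing both opinions from which consensus takes $\Omega(n^{4/3})$ interactions with probability at least $1/2$.*

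In the *two-camp population*, $n$ is even, half of the agents have stubbornness values $(p,0)$, and the other half have $(0,p)$.

**Theorem 3.** *Consider the three-state USD. For every constant $p<1$ there is $\lambda_0>0$ such that the following holds.*

1. *If $p<6/7$, then the conclusion of Statement 1 holds for every choice of values $p_{v1},p_{v2}\in[0,p]$ and every network with $\lambda(P)\le\lambda_0$.*
2. *If $p=6/7$, then the $\Omega(n^{4/3})$ lower bound of Corollary 2 holds for the two-camp population on the complete graph.*
3. *If $p>6/7$, then the conclusion of Statement 2 holds for the two-camp population on every network with $\lambda(P)\le\lambda_0$.*

**Theorem 4.** *For all constants $r,\varepsilon,\gamma$ there are $\lambda_0,c>0$ with the following property. Take a $\gamma$-repelling population, a network with $\lambda(P)\le\lambda_0$, and a configuration with at most $n/2$ undecided agents. Before the start, move each agent to level $r$ independently with probability $s$. Then there is $s^*\in[0,1]$ such that, with probability at least $1-n^{-c}$, Opinion 1 wins if $s>s^*+n^{-c}$ and Opinion 2 wins if $s<s^*-n^{-c}$.*

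**Main Idea of the Analysis.** The usual proofs of symmetry breaking use a bias whose zero set locates the threshold up to about $\sqrt n$ agents. We know of no such quantity here, and on a bounded-degree graph the mean-field equations themselves can be wrong by a linear number of agents. Our proof therefore never locates the threshold.

Define the *influence* of an agent as the increase in the expected sum of all levels at time $t$ when that agent starts one level higher. It is at most $2rn$. We show that influences grow exponentially for as long as both opinions are well represented. This can last only for logarithmic time.

The growth is first proved for the linearized mean-field equations. We transfer it to the network by attaching weights to the agents of the true process. These weights need to follow the linearized equations only for a constant time, so a small constant approximation error does no harm.

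**Outline of the paper.** Section 3 proves Statement 1. Section 4 proves Statement 2 and Corollary 2. Sections 5 and 6 prove Theorems 3 and 4. Appendix A lists standard tools, and Appendix B proves two supporting lemmas.

## 3 Cases in which consensus is fast

We work in continuous time, with each agent initiating at rate one. A period of length $t\ge1$ contains between $nt/2$ and $2nt$ interactions with probability $1-e^{-\Omega(n)}$. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $r,\varepsilon,\gamma$.

We write $\lambda=\lambda(P)$ and $\langle\phi\rangle=\frac1n\sum_v\phi_v$. For every vector $\phi$ and every set $S$ of agents,
$$\big\langle (P\phi-\langle\phi\rangle)^2\big\rangle\le\lambda^2\langle\phi^2\rangle,\qquad \sum_{v,w\in S}P_{vw}\le\Big(\frac{|S|}n+\lambda\Big)|S| .\tag{3}$$
Let $\hat x$ and $\hat y$ be the fractions of agents with Opinions 1 and 2. Their local versions are
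$$x_v=\sum_{w:\sigma_w>0}P_{vw},\qquad y_v=\sum_{w:\sigma_w<0}P_{vw}.$$
The first lemma handles the beginning and the end of the process. It is proved in Appendix B.2.

**Lemma 5.** *Let $d_0=\varepsilon/8$. There is $\delta=\delta(r,\varepsilon)\in(0,1/4)$ such that the following holds if $\lambda$ is below a small constant.*

*(a) Start with at least one decided agent. With probability $1-O(1/n)$, the fraction $\hat x+\hat y$ reaches at least $d_0$ within time $O(\log n)$ and then stays at least $d_0/2$ for time $n$.*

*(b) Start with $\hat x+\hat y\ge d_0/2$ and $\hat y<2\delta$. Then $\mathbb E\langle\sigma(t)\rangle\ge r-Ce^{-ct}-Ce^{-cn}$ for all $t$. In particular, with probability $1-O(1/n)$, all agents are at level $r$ after time $O(\log n)$. The symmetric statement holds if $\hat x<2\delta$.*

We fix this $\delta$ and call a configuration *mixed* if $\hat x,\hat y\ge2\delta$. It remains to show that the process cannot stay mixed for long.

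### 3.1 Perturbations grow in the mean-field equations

Give each agent a probability distribution $\mu_v$ on the levels. For $-r\le i<r$ put $F_{vi}=\sum_{j>i}\mu_v(j)$, and let $x=\langle F_{\cdot,0}\rangle$ and $y=1-\langle F_{\cdot,-1}\rangle$. The mean-field equations are
$$\dot F_{vi}=\alpha_{vi}\,x\,\mu_v(i)-\beta_{vi}\,y\,\mu_v(i+1).\tag{4}$$
Their linearization is $\dot M=\mathcal A(F)M$, where
$$\begin{aligned}(\mathcal AM)_{vi}&=(\mathcal BM)_{vi}+\alpha_{vi}\,\mu_v(i)\,\xi+\beta_{vi}\,\mu_v(i+1)\,\eta,\\ (\mathcal BM)_{vi}&=\alpha_{vi}\,x\,(M_{v,i-1}-M_{vi})+\beta_{vi}\,y\,(M_{v,i+1}-M_{vi}).\end{aligned}\tag{5}$$
Here $\xi=\langle M_{\cdot,0}\rangle$, $\eta=\langle M_{\cdot,-1}\rangle$, and $M_{v,-r-1}=M_{v,r}=0$.

We use the norm $|M|=\frac1n\sum_{v,i}|M_{vi}|$. In this norm, $\|\mathcal A(F)\|\le C$ and $\|\mathcal A(F)-\mathcal A(\tilde F)\|\le C|F-\tilde F|$. The off-diagonal coefficients of $\mathcal A$ and $\mathcal B$ are nonnegative, so both evolutions preserve the entrywise order (Fact A).

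We record two calculations. First, suppose that $x\ge x_0>0$, and put $\psi_{vi}=\sum_{j=-r}^{i}\big(2/(\varepsilon x_0)\big)^{r-j}$. Then
$$\psi\ge1\qquad\text{and}\qquad\mathcal B\psi\le-1 .\tag{6}$$

Second, let $F^z$ correspond to $\mu_v=\pi_v^z$, and let $M^z=\partial_zF^z$. The entry $M^z_{vi}$ is the covariance, under $\pi_v^z$, of the level and the indicator that it exceeds $i$. For bounded $z$ it therefore lies in $[c,C]$.

Given numbers $x,y>0$ with $x/y=e^z$, let $\mathcal A^*$ be the operator (5) formed with these numbers and with $\mu_v=\pi_v^z$. Put
$$J_{vi}=\alpha_{vi}\,x\,\pi_v^z(i)=\beta_{vi}\,y\,\pi_v^z(i+1).$$
Differentiating (1) gives $\mathcal BM^z=-J$, and so
$$\mathcal A^*M^z=\Big(\frac{X'(z)}x-\frac{Y'(z)}y-1\Big)J .\tag{7}$$

**Lemma 6.** *Let the population be $\gamma$-repelling, and let $F$ solve (4) with $x,y\ge\delta$ on $[0,T]$. Then every solution of (5) with $M(0)\ge0$ satisfies*
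$$\min_{v,i}M_{vi}(t)\ge c\,e^{ct}\,|M(0)|\qquad(2\le t\le T).$$
*The constant $c$ depends on neither $n$ nor $T$.*

*Proof.* **Step 1: nonnegative solutions spread.** Each $\mu_v$ is the law of a birth–death chain with rates in $[\varepsilon\delta,1]$. Hence there is $c_0=c_0(r,\varepsilon)>0$ with
$$\mu_v(i)\ge c_0\quad\text{for all }v,i\text{ at all times }t\ge1.\tag{8}$$
No entry of a nonnegative solution decays faster than at rate one. From time $1$ on, such a solution satisfies
$$\dot M_{vi}\ge-M_{vi}+\varepsilon\delta\,(M_{v,i-1}+M_{v,i+1})+\varepsilon c_0\,\xi .$$
The middle term gives $\xi\ge c|M(t)|$ throughout $[t+\frac12,t+1]$. The last term then gives
$$\min M(t+1)\ge c\,|M(t)|\qquad\text{if }t\ge1\text{ and }M(t)\ge0.\tag{9}$$

**Step 2: solutions grow while $F$ moves slowly.** Call an interval $[t,t+L]\subseteq[1,T]$ *quiet* if $\int|\dot F|\le\theta$ over it. We claim that, for a suitable integer $L$ and a suitable $\theta>0$, the norm of every nonnegative solution at least doubles over each quiet interval.

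Pick a time in the interval at which $|\dot F|\le\theta$. Let $x,y,\mu$ be the values at that time, and let $z=\ln(x/y)$. Then $|z|\le\ln(1/\delta)$ and $J\ge c$. By (4),
$$\frac{\mu_v(i)}{\pi_v^z(i)}-\frac{\mu_v(i+1)}{\pi_v^z(i+1)}=\frac{\dot F_{vi}}{J_{vi}} .$$
The ratios $\mu_v/\pi_v^z$ have mean one under $\pi_v^z$, so $|F-F^z|\le C\theta$ at that time. As the interval is quiet, the same bound holds throughout it.

It follows that $|x-X(z)|+|y-Y(z)|\le C\theta$, and hence $|\Phi(z)-z|\le C\theta$. For small $\theta$, the repelling property gives $\Phi'(z)\ge1+\gamma$. Since $\Phi'=X'/X-Y'/Y$, equation (7) yields $\mathcal A^*M^z\ge cM^z$.

Throughout the interval, $\|\mathcal A(F)-\mathcal A^*\|\le C\theta$. By (9), $M(t+1)\ge c|M(t)|\,M^z$. Comparing the two evolutions on $[t+1,t+L]$, we obtain
$$|M(t+L)|\ge c\,|M(t)|\,\big(e^{c(L-1)}-C\theta Le^{CL}\big).$$
Choosing first $L$ large and then $\theta$ small proves the claim.

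**Step 3: if a positive solution stays bounded, then $F$ travels a bounded distance.** Let $t_0\ge1$, and let $M$ be the solution whose entries all equal $1$ at time $t_0$. Suppose that $|M|\le K$ on $I=[t_0,t_0+kL]\subseteq[1,T]$, where $k$ is an integer and $K\ge 2r$. We claim that
$$\int_I|\dot F|\le CK,$$
whatever the value of $k$.

On $I$ we have $\dot M\le\mathcal BM+K$. By (6), this gives $M\le K\psi\le CK$ entrywise.

The velocity $\dot F$ also solves (5), and its entries lie in $[-1,1]$. Put
$$\ell(t)=\min_{v,i}\frac{\dot F_{vi}(t)}{M_{vi}(t)},$$
so that $\ell(t_0)\ge-1$. For fixed $t$, the solution $\dot F-\ell(t)M$ is nonnegative at time $t$ and hence afterwards. Thus $\ell$ is nondecreasing. If $\ell(t)\le0$, then at time $t$ this solution dominates the positive part $\dot F(t)^+$. By (9) and the bound $M\le CK$,
$$\ell(t+1)-\ell(t)\ge c\,|\dot F(t)^+|/K .$$
Order preservation also gives $|\dot F(t')^+|\le C|\dot F(t)^+|$ for $t'\in[t,t+1]$.

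Cut $I$ into unit intervals, and consider those at whose right end $\ell$ is still negative. They form an initial segment of $I$. Telescoping gives $\int|\dot F^+|\le CK$ over this segment. Since the entries of $F$ stay in $[0,1]$, also $\int|\dot F|\le CK$ over it.

The next unit interval contributes at most $2r$. After it we have $\ell\ge0$, so $F$ is nondecreasing and travels a further distance of at most $2r$. This proves the claim.

**Step 4: conclusion.** In the situation of Step 3, split $I$ into $k$ intervals of length $L$. At most $CK/\theta$ of them are not quiet, and each of those shrinks $|M|$ by a factor of at most $e^L$. By Step 2,
$$K\ge|M(t_0+kL)|\ge2^k\,(2e^L)^{-CK/\theta}.$$
This fails for a large constant $k=k(K)$. So $|M|$ exceeds $K$ within time $kL$.

Choose $K$ so large that (9) gives $\min M\ge2$ one time unit later. By order preservation, the minimum of any nonnegative solution then doubles at some moment within every period of length $kL+1$ in $[1,T]$. We iterate this from time $2$, when $\min M(2)\ge c|M(0)|$. The last, incomplete period loses only a constant factor. ∎

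### 3.2 Influences and weights

Let $e_w$ raise agent $w$ by one level. Define
$$f_t(\sigma)=\mathbb E_\sigma\sum_v\sigma_v(t),\qquad g_w^t(\sigma)=f_t(\sigma+e_w)-f_t(\sigma),$$
with $g_w^t(\sigma)=0$ if $\sigma_w=r$. In the current configuration, abbreviate
$$\alpha_v=\alpha_{v,\sigma_v},\qquad\beta_v=\beta_{v,\sigma_v-1},\qquad\alpha_v^+=\alpha_{v,\sigma_v+1},\qquad\beta_v^+=\beta_{v,\sigma_v}.$$
Agent $v$ moves up at rate $\alpha_vx_v$ and down at rate $\beta_vy_v$. Let $a_w$ and $b_w$ be the indicators of $\sigma_w=0$ and $\sigma_w=-1$, respectively. Raising $w$ increases $x_v$ by $P_{vw}a_w$ and decreases $y_v$ by $P_{vw}b_w$.

Subtract the backward equation for $f_t$ at $\sigma$ from the one at $\sigma+e_w$. For $\sigma_w<r$, omitting the index $t$, we get
$$\begin{aligned}\partial_tg_w(\sigma)={}&\sum_{v\ne w}\alpha_v\,(x_v+P_{vw}a_w)\,\big(g_w(\sigma+e_v)-g_w(\sigma)\big)\\&+\sum_{v\ne w}\beta_v\,(y_v-P_{vw}b_w)\,\big(g_w(\sigma-e_v)-g_w(\sigma)\big)\\&+\alpha_w^+x_w\,g_w(\sigma+e_w)+\beta_wy_w\,g_w(\sigma-e_w)-(\alpha_wx_w+\beta_w^+y_w)\,g_w(\sigma)\\&+\sum_vP_{vw}\big(a_w\alpha_v\,g_v(\sigma)+b_w\beta_v\,g_v(\sigma-e_v)\big).\end{aligned}\tag{10}$$
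Terms that refer to nonexistent levels have coefficient zero. This linear system has nonnegative off-diagonal coefficients and row sums at most $2$. Its initial values are $1$. Together with $|f_t|\le rn$, this gives
$$0\le g_w^t(\sigma)\le\min\{e^{2t},\,2rn\}.\tag{11}$$

We now attach weights $m_w\ge0$ to the agents, with $m_w=0$ at level $r$. They do not affect the process. Put
$$\xi_v=\sum_wP_{vw}a_wm_w,\qquad\eta_v=\sum_wP_{vw}b_wm_w .$$
The weights evolve by the following rules, in which all quantities are evaluated before the move.

- **(W1)** When $v$ moves up, $m_v$ is multiplied by $\alpha_v^+/\alpha_v$. Every other $m_w$ is multiplied by $1+a_wP_{vw}/\max\{x_v,\delta\}$.
- **(W2)** When $v$ moves down, $m_v$ increases by $\eta_v/y_v$. Every other $m_w$ is multiplied by $1-b_wP_{vw}/y_v$.
- **(W3)** Between moves, $\dot m_w=h_wm_w+\alpha_w\xi_w$, where
$$h_w=(\beta_w-\beta_w^+)\,y_w-a_w\sum_v\alpha_vP_{vw}+b_w\sum_v\beta_vP_{vw}\in[-2,2].$$

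The weights remain nonnegative and vanish at level $r$. Each move multiplies the largest weight by at most a constant, and the number of moves is dominated by a Poisson variable. Thus all moments are finite.

**Lemma 7.** *For every initial configuration, all initial weights as above, and all $t,T\ge0$,*
$$\sum_wm_w(0)\,g_w^{t+T}(\sigma(0))\ \ge\ \mathbb E\sum_wm_w(T)\,g_w^t(\sigma(T)).$$

*Proof.* Keep $g$ fixed, and expand the drift of $\sum_wm_wg_w(\sigma)$ under (W1)–(W3). The coefficients are as follows, where $v\ne w$ in the first two rows.

| Term | Coefficient |
|---|---|
| $g_w(\sigma+e_v)$ | $m_w\alpha_v\big(x_v+a_wP_{vw}\,x_v/\max\{x_v,\delta\}\big)$ |
| $g_w(\sigma-e_v)$ | $m_w\beta_v(y_v-b_wP_{vw})$ |
| $g_w(\sigma+e_w)$ | $m_w\alpha_w^+x_w$ |
| $g_w(\sigma-e_w)$ | $m_w\beta_wy_w+\beta_w\eta_w$ |
| $g_w(\sigma)$ | $h_wm_w+\alpha_w\xi_w-m_w\sum_v(\alpha_vx_v+\beta_vy_v)$ |

Compare them with the coefficients of $\sum_wm_w\,\partial_tg_w(\sigma)$ given by (10). The last four agree, and the first is no larger. Since $g\ge0$, the process $\sum_wm_w(\tau)\,g_w^{t+T-\tau}(\sigma(\tau))$ is a supermartingale for $0\le\tau\le T$. ∎

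### 3.3 Leaving the mixed configurations

Let $1/\kappa$ be a large constant integer, and round all $\alpha_{vi},\beta_{vi}$ up to multiples of $\kappa$. Agents with the same rounded values form a *class*. The process itself still uses the original values.

Rounding changes each $\pi_v^z(i)$ by a factor $1+O(\kappa)$, uniformly in $z$. Moreover, $\partial_z\ln\pi_v^z(i)$ equals $i$ minus the mean level under $\pi_v^z$. Hence $\Phi$ and $\Phi'$ change by $O(\kappa)$. For small $\kappa$, the rounded population is therefore $\gamma/2$-repelling if the original one is $\gamma$-repelling, and likewise for trapping.

Let $\hat F_{vi}$ be the average of $\mathbf 1[\sigma_w>i]$ over the class of $v$. Let $\hat M_{vi}$ be the average of $m_w\mathbf 1[\sigma_w=i]$ over that class. Let $F$ and $M$ solve (4) and (5) for the rounded population, starting from $\hat F(0)$ and $\hat M(0)$. The next lemma is proved in Appendix B.1.

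**Lemma 8.** *Fix $T,\theta>0$. If $\kappa$ and $\lambda$ are small enough in terms of $T,\theta,r,\varepsilon$, then the following holds from every configuration.*

*(a) With probability $1-e^{-\Omega(n)}$, we have $|\hat F-F|\le\theta$ on $[0,T]$.*

*(b) Suppose that the initial weights are at most $1$. With probability $1-O(1/n)$, either the process is not mixed at some time in $[0,T]$, or $\frac1n\sum_v|\xi_v-\xi|\le\theta$ on $[0,T]$, where $\xi=\langle M_{\cdot,0}\rangle$.*

**Lemma 9.** *There are constants $\rho\in(0,\delta]$, $T$ and $\lambda_0$ such that the following holds for every $\gamma$-repelling population if $\lambda\le\lambda_0$. Give weight $1$ to a set of at least $\rho n$ agents below level $r$, and weight $0$ to all others. With probability $1-O(1/n)$, either the process is not mixed at some time in $[0,T]$, or at least $\rho n$ agents have weight at least $2$ at time $T$.*

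*Proof.* With $c_0$ from (8), put $\rho=\min\{\delta,c_0/5\}$ and $\theta=\min\{\delta,c_0/20\}$. Let $c$ be the constant of Lemma 6 for $\gamma/2$. Choose $T\ge3$ such that
$$\varepsilon e^{-2}\big(c\,e^{c(T-1)}\rho-1\big)\ge2 .$$
Then choose $\kappa$ and $\lambda_0$ by Lemma 8.

Assume that the process stays mixed and that both estimates of Lemma 8 hold. Then the mean-field solution has $x,y\ge\delta$. Since $|M(0)|\ge\rho$, Lemma 6 gives $\xi\ge c\,e^{c(T-1)}\rho$ on $[T-1,T]$.

By (8), at least $0.95\,c_0n$ agents are undecided at time $T-1$. Each of them independently initiates no interaction in $[T-1,T]$ with probability $1/e$. Except with probability $O(1/n)$, at least $c_0n/4$ of them are idle in this sense.

For an idle undecided agent $w$, rule (W1) can only increase $m_w$, and (W2) does not change it. By (W3),
$$m_w(T)\ge\varepsilon e^{-2}\int_{T-1}^T\xi_w\,dt .$$
By Markov's inequality, all but $\theta n$ agents satisfy $\int_{T-1}^T|\xi_w-\xi|\,dt\le1$. Thus at least $(c_0/4-\theta)n\ge\rho n$ agents end with weight at least $2$. ∎

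**Lemma 10.** *Under the assumptions of Lemma 9, for every configuration $\sigma$ and every integer $j\ge0$,*
$$\Pr\nolimits_\sigma\big[\text{the process is mixed throughout }[0,jT]\big]\le\frac{2^{-j}}{\rho n}\sum_wg_w^{jT}(\sigma)+\frac{Cj}n .$$

*Proof.* Denote the probability by $q_j(\sigma)$. We may assume that $\sigma$ is mixed. Let $\Gamma_t(\sigma)$ be the minimum of $\sum_{w\in S}g_w^t(\sigma)$ over all sets $S$ of at least $\rho n$ agents below level $r$. Such sets exist because $\hat y\ge2\delta$.

Use a minimizing set for $\Gamma_{t+T}(\sigma)$ as the initial weights. Let $\mathcal G$ be the event that the process stays mixed on $[0,T]$ and that at least $\rho n$ agents end with weight at least $2$. These agents are below level $r$, so Lemma 7 gives
$$\Gamma_{t+T}(\sigma)\ge2\,\mathbb E_\sigma\big[\Gamma_t(\sigma(T))\,\mathbf 1_{\mathcal G}\big].$$
Lemma 9 and the Markov property give
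$$q_{j+1}(\sigma)\le\mathbb E_\sigma\big[q_j(\sigma(T))\,\mathbf 1_{\mathcal G}\big]+C/n .$$
We have $\Gamma_0\ge\rho n$. Induction on $j$, with $t=jT$, yields
$$q_j(\sigma)\le\frac{2^{-j}\,\Gamma_{jT}(\sigma)}{\rho n}+\frac{Cj}n .$$
The lemma follows because all influences are nonnegative. ∎

*Proof of Statement 1 of Theorem 1.* By Lemma 5(a), after time $O(\log n)$ the decided fraction stays at least $d_0/2$ for time $n$. Apply Lemma 10 with $j=\lceil2\log_2n\rceil$ and the bound $g\le2rn$ from (11). It shows that the process is in a configuration that is not mixed within further time $O(\log n)$. Lemma 5(b) then gives consensus within time $O(\log n)$.

The total failure probability is $O(\log n/n)$. A decided agent always remains, because every move needs a decided responder. So the argument can be repeated after a failure, and two attempts bring the failure probability below $1/n$. ∎

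## 4 Cases in which consensus is slow

*Proof of Statement 2 of Theorem 1.* We use the rounded population, which is $\gamma/2$-trapping. By (2), $|z_\pm|\le C$. Define
$$V(F)=\big|(F^{z_-}-F)^+\big|+\big|(F-F^{z_+})^+\big| .$$
If $V(F)\le\theta_0$, then
$$X(z_-)-\theta_0\le x\le X(z_+)+\theta_0,\qquad Y(z_+)-\theta_0\le y\le Y(z_-)+\theta_0 .$$
For a small constant $\theta_0$, the trapping property therefore gives $x,y\ge c$ and $e^{z_-}\le x/y\le e^{z_+}$.

For any $z$, equations (1) and (4) give
$$\dot F_{vi}=\big(\mathcal B(F-F^z)\big)_{vi}+\alpha_{vi}\,\pi_v^z(i)\,(x-e^zy).$$
Thus, while $V(F)\le\theta_0$, both $E=F^{z_-}-F$ and $E=F-F^{z_+}$ satisfy $\dot E\le\mathcal BE$. By (6), $\mathcal B\psi\le-c\psi$, and so
$$E_{vi}(t)\le e^{-ct}\,\psi_{vi}\,\max_jE_{vj}(0)^+ .$$
Hence $V(F(t))\le C_1e^{-ct}\,V(F(0))$ for as long as $V\le\theta_0$, where $C_1\ge1$ is a constant. If $V(F(0))\le\theta_1:=\theta_0/(2C_1)$, this bound holds forever.

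Choose $T$ with $C_1e^{-cT}\le1/2$, and apply Lemma 8(a) with $\theta=\theta_1/4$. Note that $V$ is $2$-Lipschitz. If $V(\hat F(0))\le\theta_1$, then with probability $1-e^{-\Omega(n)}$ we have $V(\hat F)\le\theta_0$ on $[0,T]$ and $V(\hat F(T))\le\theta_1$.

There are only constantly many classes, so some configuration has $|\hat F-F^{z_-}|=O(1/n)$. Since $F^{z_-}\le F^{z_+}$, it satisfies $V(\hat F)\le\theta_1$. A union bound over $e^{cn}$ periods, for a small $c>0$, finishes the proof. ∎

*Proof of Corollary 2.* The function $\Phi$ does not depend on $n$. Constants in this proof may depend on the fixed population.

If $\Phi'>1$ at all fixed points, then (2) and compactness show that the population is $\gamma$-repelling for some $\gamma>0$. If $\Phi'<1$ at some fixed point, then it is $\gamma$-trapping for some $\gamma>0$. Theorem 1 covers both cases.

Suppose that $\Phi(z)=z$ and $\Phi'(z)=1$. Take the copies of each member as a class, without rounding, so that $\hat F$ has fixed dimension. The point $F^z$ is an equilibrium of (4). Its Jacobian is $\mathcal A^*$, with $x=X(z)$ and $y=Y(z)$. By (7), $\mathcal A^*M^z=0$.

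Consequently $\mathcal Q=\operatorname{diag}(M^z)^{-1}\mathcal A^*\operatorname{diag}(M^z)$ is the generator of a Markov chain. It is irreducible, because coordinate $(v,i)$ leads to $(v,i\pm1)$ and to every $(w,0)$. Let $\nu>0$ be its stationary distribution. Then $\sum_k\nu_k\phi_k(\mathcal Q\phi)_k\le0$ for every vector $\phi$.

Put $E=\hat F-F^z$ and $W=\sum_k\nu_k(E_k/M_k^z)^2$, so that $W=\Theta(|E|^2)$. On the complete graph, $x_v=\hat x+O(1/n)$ and $y_v=\hat y+O(1/n)$. So $E$ has drift $\mathcal A^*E+O(|E|^2+1/n)$, and it makes jumps of size $O(1/n)$ at total rate at most $n$. The drift of $W$ is therefore at most $C(|E|^3+1/n)$.

Start with $|E|=O(1/n)$, and stop when $|E|>n^{-1/3}$. Until then $W$ has drift at most $C/n$. The probability of stopping by time $t$ is thus at most $C(t+1)n^{-1/3}$. This is below $1/3$ for $t=cn^{1/3}$, and both opinions are present until we stop. ∎

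## 5 Proof of Theorem 3

Put $b=1/(1-p)$. An agent is described by $A=1/(1-p_{v1})$ and $B=1/(1-p_{v2})$, both in $[1,b]$. We allow any probability distribution of $(A,B)$ on $[1,b]^2$, and we write $\mathbb E$ for the average over it.

**Lemma 11.** *If $b<7$, then for every such distribution, $\Phi(z)=z$ implies $\Phi'(z)>1$.*

*Proof.* Let $\zeta=e^z$. By (1), the stationary probabilities of levels $1,0,-1$ are proportional to $\zeta A,\,1,\,B/\zeta$. Call the first and the last $\pi_1$ and $\pi_2$, and put
$$u=\pi_1-\pi_2,\qquad D=\pi_1-\zeta\pi_2 .$$
Derivatives in $z$ satisfy $\pi_1'=\pi_1(1-u)$ and $\pi_2'=-\pi_2(1+u)$. Hence $D'=\pi_1-uD$.

We have $\mathbb ED=X-\zeta Y$. At a fixed point of $\Phi$ this gives $\mathbb ED=0$ and $\mathbb ED'=X\cdot(\Phi'-1)$. So we must show that $\mathbb ED'>0$.

An agent with $D=0$ has $D'=\pi_1>0$. We may therefore assume that $\mathbb ED^+=\mathbb ED^->0$. The sign of $D$ is that of $\zeta A-B$, so this forces $1/b<\zeta<b$. We have
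$$\frac{D'}{|D|}=\begin{cases}\dfrac1{\zeta A/B-1}+1-u&\text{if }D>0,\\[2ex]\dfrac1{B/(\zeta A)-1}+u&\text{if }D<0.\end{cases}\tag{12}$$
The quantity $u$ increases with $A$ and decreases with $B$. Hence the first expression is smallest at $(A,B)=(b,1)$, and the second is smallest at $(1,b)$. The two minima are $h_b(\zeta)$ and $h_b(1/\zeta)-1$, where
$$h_b(\zeta)=\frac1{b\zeta-1}+\frac{\zeta+2}{b\zeta^2+\zeta+1}.$$
It follows that
$$\mathbb ED'\ge\big(h_b(\zeta)+h_b(1/\zeta)-1\big)\,\mathbb ED^+ .\tag{13}$$

The function $h_b$ is strictly decreasing in $b$. It therefore suffices to show that $h_7(\zeta)+h_7(1/\zeta)\ge1$. With $\tau=\zeta+1/\zeta\in[2,50/7)$,
$$h_7(\zeta)+h_7(1/\zeta)=\frac{7\tau-2}{50-7\tau}+\frac{14\tau^2+10\tau-22}{7\tau^2+8\tau+37}.$$
The first fraction is at least $1/3$. The second is at least $2/3$, because
$$3(14\tau^2+10\tau-22)-2(7\tau^2+8\tau+37)=14(2\tau+5)(\tau-2)\ge0 .\qquad∎$$

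*Proof of Theorem 3.* Let $p<6/7$, so that $b<7$. The distributions on $[1,b]^2$ form a weakly compact set, and $\Phi$ and $\Phi'$ are jointly continuous in the distribution and in $z$. By (2), the condition $|\Phi(z)-z|\le1$ confines $z$ to a fixed compact interval. Lemma 11 therefore yields a single $\gamma=\gamma(p)>0$ for which all these populations are $\gamma$-repelling. Theorem 1 gives the first claim.

For the two-camp population, symmetry gives $\Phi(0)=0$, and (13) holds with equality at $\zeta=1$. So $\Phi'(0)-1$ has the sign of
$$2h_b(1)-1=\frac2{b-1}+\frac6{b+2}-1=\frac{b\,(7-b)}{(b-1)(b+2)} .$$
For $b=7$, Corollary 2 applies. For $b>7$, the population is trapping. ∎

*Remark.* Polarization does not require two stubborn camps. Mix agents that follow the rule of [6] with $p=0.99$ and standard agents, in the ratio $104:589$. At $\zeta=1/5$ the two types have $D=19/26$ and $D=-4/31$, so $\mathbb ED=0$. By (12), $\mathbb ED'$ has the sign of $\frac1{19}+\frac{11}{26}+\frac14-\frac{24}{31}$, which is negative. Each type alone reaches consensus in $O(n\log n)$ interactions, but this mixture can take exponential time.

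## 6 Proof of Theorem 4

Let $H_t=\langle\sigma(t)\rangle$, and let $\bar H_t(s)$ be its expectation when the seeding probability is $s$. Seeding an agent below level $r$ raises it by at least one level. Differentiating the product measure in $s$ and using $g\ge0$ therefore gives
$$\bar H_t'(s)\ge\frac1n\,\mathbb E\sum_wg_w^t(\sigma(0))\ge0 .\tag{14}$$

Take $T$ from Lemma 9, and let $j=\lfloor\ln n/(16T)\rfloor$ and $t=jT$. By (11), each seeding decision changes $f_t(\sigma(0))/n$ by at most $2re^{2t}/n$. The martingale $f_{t-\tau}(\sigma(\tau))/n$ makes jumps of size at most $e^{2t}/n$ at total rate at most $n$. Facts B and C give
$$\operatorname{Var}H_t\le C(1+t)\,e^{4t}/n\le n^{-1/2}.\tag{15}$$

Suppose that $\bar H_t(s)>r-\delta$. Then $H_t>r-2\delta$ with probability $1-O(n^{-1/2})$. In that case fewer than $2\delta n$ agents are below level $r$, and Opinion 1 wins with probability $1-O(1/n)$ by Lemma 5(b). In the same way, Opinion 2 wins with probability $1-O(n^{-1/2})$ if $\bar H_t(s)<-r+\delta$.

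By (14), the remaining values of $s$ form an interval $I$. If $I$ is empty, then continuity and $\bar H_t(1)=r$ show that we can take $s^*=0$. Otherwise it suffices to show that $I$ has length $n^{-\Omega(1)}$.

Let $s\in I$. By (15), $|H_t|\le r-\delta/2$ with probability $1-o(1)$. Put $t'=(j-j_0)T$ for a large constant $j_0$, and suppose that the process is not mixed at some time in $[0,t']$. By Lemma 5(a), apart from an event of probability $O(1/n)$, Lemma 5(b) applies at the first such time. Markov's inequality then gives $|H_t|>r-\delta/2$ with conditional probability at least $1/2$.

Hence the process is mixed throughout $[0,t']$ with probability $1-o(1)$. Lemma 10 and (14) now give $\bar H_{t'}'(s)\ge\rho\,2^{j-j_0-1}$ for all $s\in I$. Since $\bar H_{t'}$ takes values in $[-r,r]$, the length of $I$ is at most $4r\,2^{j_0-j}/\rho=n^{-\Omega(1)}$. ∎

## 7 Conclusion

On strong expanders, the response function separates populations that agree in $O(n\log n)$ interactions from populations that can remain polarized for exponential time. It does not depend on the network or on the placement of the agents. For the three-state USD it gives the exact tolerance $6/7$. The upper bound needs no formula for the boundary between the two possible winners, which is why it applies to sparse networks and unequal agents.

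**Open questions.** Our constant $\lambda_0$ is small, and we do not know the exact trade-off between expansion and tolerable stubbornness. Theorem 4 gives a window of width $n^{-c}$, whereas [6] obtains width $O(\sqrt{\log n/n})$ in its setting. It is open whether the narrower width holds on bounded-degree expanders. Our argument also uses the order between two opinions, so individually stubborn agents with three or more opinions need another approach.

## A Auxiliary Results

We use the following standard facts.

**Fact A (comparison).** Suppose that the matrices $A(t)$ have nonnegative off-diagonal entries. If $\dot u\le Au$, $\dot{\tilde u}\ge A\tilde u$ and $u(0)\le\tilde u(0)$, then $u(t)\le\tilde u(t)$ for all $t\ge0$.

**Fact B (Doob and Freedman).** Let $R$ be a square-integrable compensated jump martingale with $R(0)=0$. Let $Q(t)$ be its *variance rate*, the sum over possible jumps of the rate times the squared jump size. Then $\mathbb E\sup_{t\le T}R(t)^2\le4\,\mathbb E\int_0^TQ\,dt$. If the jumps have size at most $1/n$ and total rate at most $n$, then
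$$\Pr\Big[\sup_{t\le T}|R(t)|\ge\theta\Big]\le2\exp\Big(-\frac{n\theta^2}{2T+2\theta}\Big).$$

**Fact C (Efron–Stein).** Suppose that a function of $n$ independent variables changes by at most $a$ when one variable changes. Then its variance is at most $na^2$.

**Fact D (gambler's ruin).** Suppose that each step of a $\pm1$ walk goes up with conditional probability at least $3/4$. Then the walk ever falls $k$ below its start with probability at most $3^{-k}$.

## B Further Results

### B.1 Following the mean-field equations

*Proof of Lemma 8.* Below, $C_T$ may depend on $T,r,\varepsilon$, but not on $\kappa$, $\lambda$ or $n$. There are at most $\kappa^{-4r}$ classes. Averaging over classes does not increase the norm $|\cdot|$.

**(a)** The drift of $\mathbf 1[\sigma_w>i]$ is
$$\alpha_{wi}\,x_w\,\mathbf 1[\sigma_w=i]-\beta_{wi}\,y_w\,\mathbf 1[\sigma_w=i+1].$$
Replace $x_w,y_w$ by $\hat x,\hat y$, round the parameters, and average over classes. By (3), the drift of $\hat F$ equals the right side of (4) at $\hat F$, up to an error of norm $C(\kappa+\lambda)$.

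The norm of the martingale part of $\hat F$ is a sum of absolute values of at most $2r\kappa^{-4r}$ martingales. Each has jumps of size $1/n$ at total rate at most $n$. By Fact B, this norm stays below $\kappa$ on $[0,T]$ with probability $1-e^{-\Omega(n)}$. Gronwall's inequality then gives $|\hat F-F|\le C_T(\kappa+\lambda)$. This part does not involve $\delta$.

**(b)** We first bound the moments $Z_q=\langle m^q\rangle$ for $q\in\{1,2,4\}$. For a move of agent $v$, put
$$\Delta_q=m_v^q+\sum_wP_{vw}\,m_w^q\quad\text{(upward)},\qquad\Delta_q=m_v^q+\sum_w\frac{b_wP_{vw}}{y_v}\,m_w^q\quad\text{(downward)}.$$
In each sum the coefficients add up to at most one. By (W1), (W2) and Jensen's inequality, the move changes $nZ_q$ by at most $C\Delta_q$. Also, $\Delta_q^2\le2\Delta_{2q}$.

Upward moves have rate at most $1$, downward moves have rate at most $y_v$, and the columns of $P$ sum to one. So the sum of rate times $\Delta_q$ over all moves is at most $4nZ_q$. Between moves, (W3) and Hölder's inequality give $\dot Z_q\le3qZ_q$.

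Thus $Z_q$ has drift at most $CZ_q$, and $\mathbb EZ_q(t)\le e^{Ct}$. The martingale part of $Z_2$ has variance rate at most $CZ_4/n$. By Fact B it stays below $1$ with probability $1-O(1/n)$. On that event, Gronwall's inequality gives $Z_2\le C_T$ on $[0,T]$.

Next let $m_{wi}=m_w\mathbf 1[\sigma_w=i]$. By (W1)–(W3), its drift for $-r\le i<r$ is
$$\begin{aligned}&\alpha_{wi}\,x_w\,(m_{w,i-1}-m_{wi})+\beta_{wi}\,y_w\,(m_{w,i+1}-m_{wi})\\&\quad+\alpha_{wi}\,\mathbf 1[\sigma_w=i]\,\xi_w+\beta_{wi}\,\mathbf 1[\sigma_w=i+1]\,\eta_w\\&\quad-\mathbf 1[i=0]\;m_{w0}\sum_v\alpha_vP_{vw}\Big(1-\frac{x_v}{\max\{x_v,\delta\}}\Big).\end{aligned}$$
Indeed, the two sums in $h_w$ cancel the effect of the other agents' moves, except for the last line. The term $(\beta_w-\beta_w^+)y_w$ in $h_w$ turns the outflow rate $\beta_{w,i-1}y_w$ into $\beta_{wi}y_w$.

By (3) and the Cauchy–Schwarz inequality, replacing $x_w,y_w,\xi_w,\eta_w$ in the first two lines by their averages over $w$ causes an error of norm at most $C\lambda\sqrt{Z_2}$. Rounding the parameters adds at most $C\kappa\sqrt{Z_2}$.

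In a mixed configuration, at most a fraction $\lambda^2/\delta^2$ of the agents have $x_v<\delta$. The last line therefore has norm at most
$$\frac1n\sum_v\mathbf 1[x_v<\delta]\,\xi_v\le\frac\lambda\delta\sqrt{Z_2}.$$
So while the process is mixed, the drift of $\hat M$ is $\mathcal A(\hat F)\hat M$ up to an error of norm $C_T(\kappa+\lambda)$.

For each class and each $i$, a move changes the sum of $m_{wi}/n$ over the class by at most $C\Delta_1/n$. The corresponding martingale has variance rate at most $CZ_2/n$. By Fact B and a union bound, the martingale part of $\hat M$ has norm at most $\kappa$ on $[0,T]$ with probability $1-O(1/n)$.

Part (a) and Gronwall's inequality now give $|\hat M-M|\le C_T(\kappa+\lambda)$ while the process is mixed. Finally, by (3),
$$\frac1n\sum_v|\xi_v-\xi|\le\lambda\sqrt{Z_2}+|\hat M-M|\le C_T(\kappa+\lambda).$$
Taking $\kappa$ and $\lambda$ small proves both parts. ∎

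### B.2 Few decided agents and small minorities

*Proof of Lemma 5.* **(a)** Let $k$ be the number of decided agents. It never becomes zero. Suppose that $k\le d_0n$ and $\lambda\le\varepsilon/8$. By (3), interactions between two decided agents have total rate at most $\varepsilon k/4$. Interactions with a decided responder have total rate $k$. Hence $k$ decreases at rate at most $\varepsilon k/4$ and increases at rate at least $3\varepsilon k/4$.

The drift of $1/(k+2)$ is therefore at most
$$\frac{\varepsilon k}{4(k+2)}\Big(\frac1{k+1}-\frac3{k+3}\Big)\le-\frac\varepsilon{16}\cdot\frac1{k+2}.$$
So the probability that $k$ has not reached $d_0n$ by time $t$ is at most $(n+2)e^{-\varepsilon t/16}$.

By Fact D, each later excursion below $d_0n$ falls below $d_0n/2$ with probability $e^{-\Omega(n)}$. The expected number of excursions in time $n$ is at most $n^2$. This proves (a).

**(b)** Let $\Psi=\sum_v\omega(\sigma_v)$, where $\omega(r)=0$ and $\omega(i)=1+2(r-1-i)/\varepsilon$ for $i<r$. Let $N$ be the set of agents below level $r$. Let $n_1$ of them be at level $r-1$, and let $n_2$ be lower.

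Every agent with Opinion 2 is counted in $n_2$. So agents leave level $r$ at total rate at most $n_2$, and each such move increases $\Psi$ by one. An initiator in $N$ whose responder is outside $N$ moves up with probability at least $\varepsilon$. By (3), the drift of $\Psi$ is at most
$$n_2-\varepsilon n_1-2n_2+C\sum_{v,w\in N}P_{vw}\ \le\ -\varepsilon|N|+C\Big(\frac{|N|}n+\lambda\Big)|N| .$$
We have $|N|\le\Psi\le C|N|$. So for small $\lambda$ there is a constant $c_1>0$ such that the drift is at most $-c\Psi$ whenever $\Psi\le c_1n$.

The jumps of $\Psi$ are bounded and have total rate at most $2\Psi$. Thus, for a small constant $c_2>0$, the process $e^{c_2\Psi}$ is a supermartingale while $\Psi\le c_1n$. Starting from $\Psi\le c_1n/2$, the value $c_1n$ is ever exceeded with probability at most $e^{-cn}$. From such a start,
$$\mathbb E\Psi(t)\le Cn\,(e^{-ct}+e^{-cn}).$$
Since $r-i\le\omega(i)$, it remains to reach $\Psi\le c_1n/2$ in constant time with probability $1-e^{-\Omega(n)}$.

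Let $\theta=c_1/(6\max\omega)$. Choose $T_1$ such that a Poisson variable with mean $\varepsilon d_0T_1/4$ is smaller than $2r$ with probability at most $\theta$. Then choose $\delta$ such that
$$2\delta\,(1+T_1e^{T_1})\le\min\{\theta,\,d_0/4\}.$$

Equation (4) gives $\dot y\le y$ and $\dot x\ge-y$. Hence $y\le2\delta e^{T_1}$ and $x\ge d_0/4$ on $[0,T_1]$. The birth–death chain with law $\mu_v$ therefore moves up at rate at least $\varepsilon d_0/4$ until it reaches level $r$. It makes a downward move before time $T_1$ with probability at most $\theta$. So $\mu_v(r)\ge1-2\theta$ at time $T_1$.

By Lemma 8(a), with probability $1-e^{-\Omega(n)}$ we have $|N|\le3\theta n$ at time $T_1$. This gives $\Psi\le c_1n/2$, as required. ∎
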